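# A Short Proof of Near-Optimal Switching Regret for Multi-Armed Bandits with an Oblivious Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang [Zha26] recently showed that one bandit algorithm, given only the number of arms $K$ and the horizon $T$, has expected regret $O(\sqrt{(S+1)KT}\log^4T)$ against every arm sequence with $S$ switches, provided that the adversary is oblivious. We give a short, elementary proof of this guarantee through a simpler algorithm, and the factor $\log^4T$ improves to $\log^3T$. We keep Zhang's main learner, an EXP3.S whose learning rate doubles from epoch to epoch, and replace all auxiliary learners by urns of tokens labeled with arms. A token tends to multiply when its arm beats the main learner, and the rate doubles once enough tokens have been collected from full urns. One logarithmic potential shows that the main learner cannot accumulate large expected regret before this happens. The analysis uses no dyadic decomposition of time and no concentration inequality.

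## 1 Introduction

In an adversarial multi-armed bandit, a learner picks one of $K$ arms in each of $T$ rounds and sees the loss of that arm alone. Switching regret measures its performance against arm sequences that change at most $S$ times. If $S$ is given, EXP3.S [ACFS02] attains the rate $\sqrt{(S+1)KT}$ up to logarithmic factors, and this rate is optimal.

Whether $S$ must be given was asked in [AGO19], and the answer depends on the adversary. Against an adaptive adversary, no algorithm attains this rate for all $S$ at once [MZ21]. Against an oblivious adversary, Zhang [Zha26] constructed one that does.

That construction runs a mirror-descent learner on every dyadic time interval, each with a random learning rate, a skewed prior and an implicit-exploration estimator. Its analysis covers the comparator by dyadic intervals and establishes several high-probability bounds uniformly over the possible ends of an epoch. This suggests the following question:

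> *Is there an elementary reason why the number of switches need not be known against an oblivious adversary?*

**Contribution.** We give an explicit algorithm with expected regret at most $106\lceil\log_2T\rceil^3\sqrt{(S+1)KT}$ for all $S\in\{0,\dots,T-1\}$ simultaneously. This is the guarantee of [Zha26, Theorem 3.1], in the same model and with one logarithm fewer. The simplification comes from changing the algorithm; we do not reanalyze the original one.

The outer scheme is Zhang's. The rate of EXP3.S doubles when a credit reaches a threshold, a fair coin separates learning from testing, and small and large rates are analyzed separately. What is new is the source of the credit and its analysis. Our credit counts tokens collected from birth-and-death urns, which has three consequences.

- The credit is never negative, and counting tokens shows that the learner has earned it (Lemma 4.1).
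- The tests use no loss estimator, so there is no estimation error to control.
- The urns need no schedule in time. One drift inequality, summed over the epoch, handles all segments of the comparator together (Lemma 4.3).

These two lemmas and the textbook EXP3.S bound make up the whole proof. No outside result is invoked.

### 1.1 Related Works

**Switching regret in adversarial multi-armed bandits.** EXP3.S is a bandit counterpart of the fixed-share method [HW98]. For unknown $S$, the Bandit-over-Bandit approach [CSZ22] pays an additional term of order $T^{3/4}$. Qian and Wei [QW26] obtained optimal static and dynamic regret together for deterministic losses with a known number of changes. They pay for exploration with negative regret, a principle also behind [Zha26] and the present paper. Randomly started tests at several scales appear earlier in nonstationary stochastic bandits [AGO19, WL21]. To our knowledge, [Zha26] contains the only previous proof of the result considered here.

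**Urns and branching processes.** Allocating treatments by an urn with births, deaths and immigration is a classical idea in clinical trials [IRDF00, ZHCC11]. We use such urns to test another learner. The weights in our potential are modeled on the backward recursion for the survival probability of a branching process in a varying environment [Agr75, Ker20].

## 2 Preliminaries and Notation

**Notation.** We write $[n]\triangleq\{1,\dots,n\}$, and $\log$ is the natural logarithm. We use three elementary inequalities:

$$
\log(1+z)\le z\ \ (z>-1),\qquad \log(1+z)\ge z-z^2\ \ (z\ge-\tfrac12),\qquad e^{-z}\le1-z+\tfrac{z^2}2\ \ (z\ge0).
$$

**Problem setting.** As in [Zha26], let $T>K\ge2$. Loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are fixed before play begins. In round $t$, the learner plays a random arm $i_t$ and observes $\ell_{t,i_t}$. The only randomness is the learner's own.

**Switching regret.** A comparator is a deterministic sequence $\mathbf a=(a_1,\dots,a_T)\in[K]^T$, which may depend on all the losses. Its number of switches is the number of $t\geq 2$ with $a_t\ne a_{t-1}$. The regret against it is

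$$
\mathbf{Reg}_T(\mathbf a)\triangleq\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,a_t}).
$$

In [Zha26], $\ell_{t,i_t}$ is replaced by its conditional mean, which gives the same expected regret.

## 3 Algorithm: EXP3.S with Birth-and-Death Urns

We motivate the urns, state the algorithm and its guarantee, and then outline the proof.

**Algorithm intuition.** This paragraph is heuristic and ignores logarithms. EXP3.S with rate $\eta$ has regret about $(S+1)/\eta+\eta KT$. We can therefore afford to double $\eta$ after outperforming it by a multiple of $\eta KT$. The task is to earn that much whenever its regret is too large.

Consider an urn with $N\approx\sqrt{KT/(S+1)}$ slots, into which tokens of each arm arrive at rate $\eta$. In every round we inspect a random slot. If it holds a token, we compare the token's arm with the main learner, and copy or destroy the token so that the expected change in the token count equals the loss saved. The arrivals cost $\eta KT$ in total.

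Suppose that the comparator has $S+1$ segments of equal length $N^2/K$ and beats the main learner by $\Delta$ per round. The regret $\Delta T$ is too large exactly when $\Delta\gg K/N$. In that case, an arriving token with the comparator's label founds a surviving family with probability about $\Delta$. The family fills the urn in about $N/\Delta$ rounds, well within one segment. Emptying the urn whenever it is full thus yields about $\eta T\cdot\Delta\cdot N\gg\eta KT$ tokens, as required. Since $S$ is unknown, we keep one urn for each power of two.

---

**Algorithm 1: EXP3.S with birth-and-death urns**

Let $L\triangleq\lceil\log_2T\rceil$. Keep one urn of each capacity $N\in\mathcal N\triangleq\{2,4,\dots,2^L\}$. Urns hold tokens, each labeled with an arm.

Epoch $j=1,2,\dots$ uses the rate $\eta=\eta_j\triangleq2^{j-1}/\sqrt{KT}$. It starts with empty urns, credit $C=0$, and the uniform distribution $q_t$ on $[K]$. Each of its rounds $t$ proceeds as follows.

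1. **Sample.** Draw a fair bit $b_t$ and, independently, an arm $k_t\sim q_t$.
2. **Select.** Choose an urn uniformly. If its capacity is $N$, select at most one of its tokens, each with probability $1/N$.
3. **Play.**
   - If no token is selected, play $k_t$.
   - If a token is selected and $b_t=1$, play $k_t$. With probability $\ell_{t,k_t}$, add a copy of the token to its urn.
   - If a token with label $a$ is selected and $b_t=0$, play $a$. With probability $\ell_{t,a}$, destroy the token.
4. **Update.** For all $i\in[K]$, set
$$
\widehat\ell_{t,i}=\frac{2b_t\,\mathbb I\{k_t=i\}\,\ell_{t,i}}{q_{t,i}},\qquad
q_{t+1,i}=\Big(1-\frac1T\Big)\frac{q_{t,i}\,e^{-\eta\widehat\ell_{t,i}}}{\sum_kq_{t,k}\,e^{-\eta\widehat\ell_{t,k}}}+\frac1{KT}.
$$
5. **Insert.** With probability $\eta K$, add one token, choosing its label and its urn uniformly and independently.
6. **Collect.** Empty every urn whose token count has reached or exceeded its capacity, and add the number of removed tokens to $C$.
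7. **Restart.** If $C\ge4\eta KT$, end the epoch.

---

**Algorithm walkthrough.** Lines 1 and 4 form the *main learner*. It needs a loss only when $b_t=1$, and then $k_t$ is the arm played. Within an epoch, the urns therefore have no influence on the sequence $(q_t,b_t,k_t)$.

By line 6, urn $N$ starts each round with fewer than $N$ tokens. Hence line 2 is well defined, and it selects any given token of urn $N$ with probability $1/(LN)$.

At most two tokens are created per round, so $C\le2T$, and line 7 can be triggered only if $\eta K\le1/2$. Since $\eta_1K<1$, every epoch that is reached has $\eta_jK\le1$. Thus line 5 is well defined. Moreover, $2^{j-1}\le\sqrt{T/K}<2^L$, so there are at most $L$ epochs.

**Theorem 3.1.** *Let $S\in\{0,\dots,T-1\}$. For any losses fixed in advance and any comparator $\mathbf a$ with at most $S$ switches, Algorithm 1 satisfies*

$$
\mathbb E[\mathbf{Reg}_T(\mathbf a)]\le106\,\lceil\log_2T\rceil^3\sqrt{(S+1)KT}.
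$$

**Proof overview.** Step 1 bounds the regret of an epoch by the main learner's regret, plus the number of inserted tokens, minus the credit. Steps 2 and 3 bound the main learner's regret for large and small rates, respectively. In Step 4, the credit of each epoch cancels the rate-dependent cost of the next.

## 4 Proof of Theorem 3.1

Fix the losses and the comparator. In Steps 1–3 we consider one epoch, with rate $\eta$, and condition on the history before it. This fixes its first round $s$. Let $\tau\le T$ be its last round and $C$ its final credit. A *segment* is a maximal interval of $\{s,\dots,\tau\}$ on which $a_t$ is constant, so there are at most $S+1$ segments. The main learner's expected regret is

$$
R\triangleq\mathbb E\sum_{t=s}^\tau\big(\langle q_t,\ell_t\rangle-\ell_{t,a_t}\big).
$$

Following [Zha26], we let the epoch run on through round $T$ in the analysis, ignoring line 7. This changes nothing in rounds $s,\dots,\tau$. Let $\mathcal F_t$ be generated by all random draws before round $t$. Since $\{t\le\tau\}\in\mathcal F_t$, any bounded random variables $X_t$ satisfy

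$$
\mathbb E\sum_{t=s}^\tau X_t=\mathbb E\sum_{t=s}^\tau\mathbb E[X_t\mid\mathcal F_t].\tag{1}
$$

The same holds with any larger $\sigma$-algebras in place of $\mathcal F_t$.

### Step 1: count the tokens.

**Lemma 4.1.** $\displaystyle\ \mathbb E\sum_{t=s}^\tau(\ell_{t,i_t}-\ell_{t,a_t})\le R+\eta KT-\mathbb E[C].$

*Proof.* Let $Z_t\in\{-1,0,1\}$ be the change in the total number of tokens in line 3. Condition on $\mathcal F_t$ and on the outcome of line 2. If a token with label $a$ is selected, then $\ell_{t,i_t}$ has mean $\frac12(\langle q_t,\ell_t\rangle+\ell_{t,a})$ and $Z_t$ has mean $\frac12(\langle q_t,\ell_t\rangle-\ell_{t,a})$. Otherwise, $i_t=k_t$ and $Z_t=0$. Hence

$$
\mathbb E[\ell_{t,i_t}+Z_t\mid\mathcal F_t]=\langle q_t,\ell_t\rangle .
$$

By (1), the left side of the lemma equals $R-\mathbb E\sum_{t=s}^\tau Z_t$. The urns start empty, so $C$ is at most $\sum_{t=s}^\tau Z_t$ plus the number of tokens inserted in line 5. The latter has mean at most $\eta KT$. ∎

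### Step 2: bound the main learner's regret at large rates.

**Lemma 4.2.** $\displaystyle\ R\le\frac{3L(S+1)}\eta+\eta KT.$

This is the usual EXP3.S bound. Its short proof is included in Appendix A.

### Step 3: bound the main learner's regret at small rates.

**Lemma 4.3.** *If $N\in\mathcal N$ and $\eta\le1/N$, then*

$$
R\le\frac{97L^2KT}{N}+4L^2(S+1)N.
$$

*Proof.* We look only at urn $N$. Set

$$
\beta\triangleq\frac1{LN},\qquad\rho\triangleq\frac\eta L,\qquad\varepsilon\triangleq\frac1{NT},\qquad g_t\triangleq b_t\ell_{t,k_t}-(1-b_t)\ell_{t,a_t}\in[-1,1].
$$

In each round, a given token of this urn is selected with probability $\beta$, and a token with a given label is inserted into it with probability $\rho$. We have $\rho\le\beta\le1/4$, $\varepsilon\le1/4$ and $\log(1/\varepsilon)\le2L$. By (1),

$$
R=2\,\mathbb E\sum_{t=s}^\tau g_t.\tag{2}
$$

Define weights backward in time, starting from $\theta_T\triangleq\varepsilon$:

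$$
\varphi_t\triangleq\theta_t\big(1+\beta(g_t-4\theta_t)\big),\qquad
\theta_{t-1}\triangleq\begin{cases}\max\{\varphi_t,\varepsilon\},&a_{t-1}=a_t,\\ \varepsilon,&a_{t-1}\ne a_t.\end{cases}
$$

Informally, $\varphi_t$ and $\theta_t$ measure the survival prospects of a token labeled $a_t$ before and after round $t$. If $\theta_t\in[\varepsilon,1/4]$, then $|\beta(g_t-4\theta_t)|\le2\beta\le1/2$ and

$$
0<\varphi_t\le\theta_t+\tfrac14(1-4\theta_t)=\tfrac14.
$$

By backward induction, these bounds hold for every $t$. We now compare $\sum_t\theta_t$ first with the regret and then with the credit.

**(i) Large regret forces large weights.** On a segment $\{m,\dots,n\}$, we have $\varphi_t\le\theta_{t-1}$ for $m<t\le n$. Using $z-z^2\le\log(1+z)$ and telescoping,

$$
\sum_{t=m}^n\big(\beta(g_t-4\theta_t)-4\beta^2\big)\le\sum_{t=m}^n\log\frac{\varphi_t}{\theta_t}\le\log\frac{\varphi_m}{\theta_n}\le2L.
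$$

Summing over the segments and dividing by $\beta$ gives

$$
\sum_{t=s}^\tau g_t\le4\sum_{t=s}^\tau\theta_t+4\beta T+2L^2(S+1)N.\tag{3}
$$

**(ii) Large weights make a potential grow.** Let $W_t$ and $V_t$ count the tokens labeled $a_t$ in urn $N$ at the start of round $t$ and just before line 6 of round $t$, respectively. Define the potential increment

$$
P_t\triangleq\log(1+\theta_tV_t)-\log(1+\varphi_tW_t).
$$

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the entire sequence $(b_r,k_r)_{r=s}^T$. Since the losses are fixed in advance, this sequence depends only on the random numbers used in line 1. The random choices in lines 2, 3 and 5 of round $t$ therefore keep their stated probabilities given $\mathcal G_t$, while $g_t,\theta_t,\varphi_t,W_t$ are $\mathcal G_t$-measurable. This is where obliviousness is essential. We claim that

$$
\mathbb E[P_t\mid\mathcal G_t]\ge\rho\theta_t/2.\tag{4}
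$$

Condition on $\mathcal G_t$ and drop the index $t$. Write $V-W=X+Y$, where $X\in\{-1,0,1\}$ comes from line 3 and $Y\in\{0,1\}$ from line 5. One of the $W$ tokens is selected with probability $\beta W$, so

$$
\mathbb EX=\beta Wg,\qquad\mathbb EX^2\le\beta W,\qquad\mathbb EY=\mathbb EY^2=\rho.
$$

Let $D\triangleq1+\theta W\ge1$. Apply $\log(1+z)\ge z-z^2$ to $z=\theta(X+Y)/D\ge-1/4$. Since $z^2\le2\theta^2(X^2+Y^2)/D$,

$$
\mathbb E\log\frac{1+\theta V}D\ge\frac{\theta(\beta Wg+\rho)-2\theta^2(\beta W+\rho)}D.
$$

On the other hand, $\log(1+z)\le z$ gives

$$
\log\frac{1+\varphi W}D\le\frac{(\varphi-\theta)W}D=\frac{\theta\beta Wg-4\theta^2\beta W}D.
$$

When we subtract, the terms containing $g$ cancel. As $\theta\le1/4$ and $\beta\ge\rho$, we obtain

$$
\mathbb EP\ge\theta\cdot\frac{(1-2\theta)\rho+2\beta\,\theta W}{1+\theta W}\ge\frac{\rho\theta}2,
$$

which is (4).

**(iii) The credit limits this growth.** Since $W_s=0$, regrouping gives

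$$
\sum_{t=s}^\tau P_t=\log(1+\theta_\tau V_\tau)+\sum_{t=s}^{\tau-1}\log\frac{1+\theta_tV_t}{1+\varphi_{t+1}W_{t+1}}.
$$

As $V_t\le N+1$, every term on the right is at most $\log(1+\frac{N+1}4)\le\log N\le L$. If urn $N$ is not emptied in a round $t<\tau$, the corresponding term is at most $1/T$:

- If $\theta_t=\varepsilon$, the term is at most $\theta_tV_t\le\varepsilon N=1/T$.
- If $\theta_t>\varepsilon$, then $a_{t+1}=a_t$ and $\varphi_{t+1}=\theta_t$. Hence $W_{t+1}=V_t$, and the term is zero.

Each emptying adds at least $N$ to the credit, which stays below $4\eta KT$ before round $\tau$. The urn is therefore emptied at most $4\eta KT/N$ times before round $\tau$. Using $\eta KT/N\ge\eta^2KT\ge1$, we get

$$
\sum_{t=s}^\tau P_t\le L\Big(\frac{4\eta KT}N+1\Big)+1\le\frac{6L\eta KT}N.\tag{5}
$$

To finish, apply (1) with $\mathcal G_t$ in place of $\mathcal F_t$. By (4) and (5),

$$
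\mathbb E\sum_{t=s}^\tau\theta_t\le\frac2\rho\,\mathbb E\sum_{t=s}^\tau P_t\le\frac{12L^2KT}N.
$$

Substituting into (3) and (2) yields $R\le96L^2KT/N+8\beta T+4L^2(S+1)N$. The lemma follows because $8\beta T=8T/(LN)\le L^2KT/N$. ∎

### Step 4: sum over the epochs.

Let $Q\triangleq\sqrt{(S+1)KT}$, and let $N$ be the smallest power of two that is at least $\sqrt{KT/(S+1)}$. This square root lies strictly between $1$ and $T$, so $N\in\mathcal N$. Moreover,

$$
KT/N\le Q,\qquad(S+1)N\le2Q.
$$

In epoch $j$, Lemma 4.3 gives $R\le105L^2Q$ if $\eta_j\le1/N$, and Lemma 4.2 gives $R\le6LQ+\eta_jKT$ otherwise. By Lemma 4.1, the expected regret of the epoch, conditional on the history before it, is in both cases at most

$$
105L^2Q+2\eta_jKT-\mathbb E[C].
$$

The credit $C$ is nonnegative, and it is at least $4\eta_jKT=2\eta_{j+1}KT$ whenever epoch $j+1$ is reached. Let $\pi_j$ be the probability that epoch $j$ is reached. Removing the conditioning and summing over the at most $L$ epochs,

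$$
\mathbb E[\mathbf{Reg}_T(\mathbf a)]\le105L^3Q+2KT\sum_{j=1}^L(\eta_j\pi_j-\eta_{j+1}\pi_{j+1})\le105L^3Q+2\sqrt{KT}\le106L^3Q.
$$

This proves Theorem 3.1. ∎

## 5 Conclusion

Logarithmically many urns suffice to tell EXP3.S when to double its learning rate, and they give expected regret $O(\sqrt{(S+1)KT}\log^3T)$ for all $S$ at once. The proof also isolates the role of obliviousness: the weights in the potential depend on future losses, so those losses must not react to the tokens. We have not tried to optimize the constant or the power of the logarithm.

## A Omitted Details in Section 4

### A.1 Proof of Lemma 4.2

The argument is the standard one [HW98, ACFS02]. Write $v_t\triangleq\sum_iq_{t,i}\widehat\ell_{t,i}^{\,2}$. Given $\mathcal F_t$, the event $\{b_t=1,k_t=i\}$ has probability $q_{t,i}/2$. Hence $\mathbb E[\widehat\ell_t\mid\mathcal F_t]=\ell_t$ and $\mathbb E[v_t\mid\mathcal F_t]\le2K$.

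The inequalities of Section 2 give

$$
\log\sum_kq_{t,k}e^{-\eta\widehat\ell_{t,k}}\le-\eta\langle q_t,\widehat\ell_t\rangle+\frac{\eta^2v_t}2.
$$

Dropping the term $1/(KT)$ in line 4 and taking logarithms, we obtain

$$
\eta\big(\langle q_t,\widehat\ell_t\rangle-\widehat\ell_{t,a_t}\big)\le\log\frac{q_{t+1,a_t}}{q_{t,a_t}}+\log\frac T{T-1}+\frac{\eta^2v_t}2.
$$

Sum over $t=s,\dots,\tau$, where $q_{\tau+1}$ is the output of line 4 before any restart. All coordinates of $q_t$ lie in $[1/(KT),1]$, so on each segment the first term on the right telescopes to at most $\log(KT)\le2L$. The second term sums to at most $T/(T-1)\le2\le L$. Taking expectations and using (1),

$$
\eta R\le3L(S+1)+\eta^2KT.\qquad∎
$$

**AI methodology statement.** This paper, including the urn construction and its analysis, was produced by an AI model.
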